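# EIGENVECTOR SELECTION BY NEWTON-LIKE METHODS FOR DEFECTIVE EIGENVALUES OF NONLINEAR EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which eigenvectors can be limits of single-vector Newton-like methods at a defective eigenvalue of $T(\lambda)v=0$ with several Jordan chains. The answer depends on an operator $K$ on the eigenspace, built from $T''(\lambda)$. If all chains have length two, inverse iteration attains every eigenvector that satisfies an explicit strict Schur stability condition. Under a generic nondegeneracy assumption, eigenvectors that violate the nonstrict condition are reached only from a null set. The admissible region can be bounded or even empty. For longer chains, under nondegeneracy and an observability condition, almost all sequences that converge with a linear convergence factor have the same limit.

We also study two related algorithms when there are several chains, all of length two. If $K=\kappa I\ne0$, Rayleigh functional iteration has eigenvalue convergence factor $\max\{1/2,\,|\kappa|/(|\kappa|+2)\}$ from generic nearby starting pairs. For exactly two chains and under observability, the accelerated inverse iteration of Szyld and Xue fails to converge quadratically from an open set of starting pairs, on which its eigenvalue error ratio is asymptotic to $1/(4\sqrt k)$.

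**Key words.** nonlinear eigenvalue problems, defective eigenvalues, Jordan chains, Newton's method, inverse iteration, Rayleigh functionals, nonisolated solutions

**AMS subject classifications.** 65F15, 65H17, 15A18.

## 1. Introduction

We consider a defective eigenvalue $\lambda$ of the nonlinear eigenvalue problem

$$T(\lambda)v=0, \tag{1.1}$$

where $T:U\to\mathbb C^{n\times n}$ is holomorphic on a domain $U$ and $\det T\not\equiv0$. Newton's method for (1.1) with the normalization $u^*v=1$ is the inverse iteration

$$p_k=T(\mu_k)^{-1}T'(\mu_k)x_k,\qquad x_{k+1}=\frac{p_k}{u^*p_k},\qquad \mu_{k+1}=\mu_k-\frac1{u^*p_k}; \tag{1.2}$$

see the survey [5]. If $\lambda$ has more than one Jordan chain, the normalized eigenvectors fill an affine space. Our question is which of them the iteration can find.

The closest earlier work is that of Szyld and Xue [12], published in two parts as [13]. They studied convergence towards $\lambda$ and its eigenspace, accepting any eigenvector as the output, and proposed accelerated methods for defective eigenvalues. For several chains, they argued heuristically that the iterates approach the span of the eigenvectors of the longest chains, and that the accelerated methods remain quadratically convergent [12, Section 4.7]. They left open which chains are selected when the lengths are one and two. Jarlebring [7] determined the convergence factors of (1.2) at simple and double eigenvalues.

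For general nonlinear equations, linear convergence of Newton's method to singular roots is known under regularity conditions on higher derivatives [1, 3]. Izmailov, Kurennoy and Solodov [6] showed that a nonisolated solution attracts the iterates if the equation is 2-regular there in a null direction of the Jacobian. This condition fails at every eigenpair once there are two longest chains; see Section 2.1. That Newton's method can behave quite differently at irregular singularities was shown by Griewank and Osborne [4].

The purpose of this paper is to show that the nonlinearity of $T$ selects eigenvectors even among chains of equal length. We define an operator $K$ on the eigenspace. To each normalized eigenvector $v$ we attach the restriction $H_v$ of $(I-vu^*)K$ to the part of the eigenspace orthogonal to $u$, and we denote its spectral radius by $\operatorname{spr}H_v$.

- If all chains have length two, every $v$ with $\operatorname{spr}H_v<2$ is a limit of (1.2). Under the generic Assumption 2.1, limits with $\operatorname{spr}H_v>2$ arise only from a null set (Theorem 3.4).
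- If one chain has length two and the others have length one, the long chain is selected from generic starting pairs near any normalized eigenvector (Proposition 3.5).
- If some chain has length at least three and Assumption 2.1 holds, then outside a null set of starting pairs, convergence with a limiting error ratio other than $0$ or $1$ forces $H_v$ to be nilpotent (Theorem 3.6).

Proposition 3.7 describes these sets of eigenvectors explicitly. One consequence is a quadratic eigenproblem of order four on which (1.2) converges from almost no starting pair. For chains of length two, the same mechanism can slow down Rayleigh functional iteration (RFI) and destroy the quadratic convergence of accelerated inverse iteration (Theorems 4.1 and 4.2).

All results concern exact arithmetic. Failure of $x_k$ to converge does not prevent $\mu_k$ from converging, nor $x_k$ from approaching the eigenspace. Also, we do not claim that almost every nearby starting pair converges whenever admissible eigenvectors exist.

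Section 2 contains the basic identities and two lemmas used to identify null sets. Section 3 treats inverse iteration, Section 4 treats RFI and the accelerated method, and Section 5 concludes.

## 2. Preliminaries

In all derivations we shift the variable so that $\lambda=0$.

### 2.1. Defective eigenvalues

Let $m\ge2$ be the length of the longest Jordan chain. By Keldysh's theorem [9, Theorem A.10.2], $T^{-1}$ has a pole of order $m$ at $0$, and the range of its leading Laurent coefficient is spanned by the eigenvectors that head chains of length $m$. Write

$$T(\mu)=\sum_{j\ge0}\mu^jT_j,\qquad Z(\mu)=\mu^mT(\mu)^{-1}=\sum_{j\ge0}\mu^jZ_j,$$

and let $E=\operatorname{null}T_0$ and $L=\operatorname{range}Z_0\subset E$. Thus $L=E$ exactly when all chains have length $m$. From $TZ=ZT=\mu^mI$ we obtain

$$T_1Z_0=-T_0Z_1,\qquad Z_1T_0=-Z_0T_1,\qquad Z_0T_2+Z_1T_1+Z_2T_0=\begin{cases}I,&m=2,\\0,&m\ge3.\end{cases} \tag{2.1}$$

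The operator that governs our analysis is

$$K:=Z_1T_1|_E=\begin{cases}(I-Z_0T_2)|_E,&m=2,\\ -Z_0T_2|_E,&m\ge3.\end{cases} \tag{2.2}$$

It leaves $E$ and $L$ invariant. For a linear pencil, $K=I$ if $m=2$ and $K=0$ otherwise.

By (2.1), $T_1L\subset\operatorname{range}T_0$. If $m=2$, $v\in E$ and $T_1v=-T_0w$, then (2.1) also gives $v=Z_0(T_2v+T_1w)$. Hence

$$L=\{v\in E:\ T_1v\in\operatorname{range}T_0\}\qquad(m=2). \tag{2.3}$$

We assume throughout that $u\not\perp L$. For a subspace $V$, let

$$V_0=\{v\in V:u^*v=0\},\qquad V_1=\{v\in V:u^*v=1\}.$$

Fix a complement $W$ of $E$ with $W\perp u$. With $P_x=I-xu^*$, define

$$H_v=P_vK|_{E_0}:E_0\to E_0,\qquad v\in E_1.$$

If $E_0=\{0\}$, we set $\operatorname{spr}H_v=0$.

*Remark.* Suppose that $0\ne d\in L_0$. At any eigenpair $(0,v)$, the vector $(0,d)$ is in the null space of the Jacobian of $(\mu,x)\mapsto(T(\mu)x,\,u^*x-1)$. The second derivative, applied to $(0,d)$ and any other direction, is a multiple of $(T_1d,0)$, which lies in the range of the Jacobian. So the 2-regularity required in [6] fails in every direction when $\dim L\ge2$.

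### 2.2. One step of inverse iteration

The iteration acts on $X=U\times\{x:u^*x=1\}$, which we equip with Lebesgue measure. When we say that it converges, we include that all iterates are defined. In particular, $\mu_k\neq0$ for all $k$.

For small $\mu\ne0$, put

$$r=T(\mu)x/\mu,\qquad \gamma=\mu^{2-m}Z'(\mu)r.$$

Differentiating $ZT=\mu^mI$ gives

$$\mu T(\mu)^{-1}T'(\mu)x=mx-\gamma. \tag{2.4}$$

Therefore (1.2) maps $(\mu,x)$ to $((1-t)\mu,\ x+\delta)$, where

$$t=\frac1{m-u^*\gamma},\qquad x+\delta=t(mx-\gamma),\qquad \delta=-tP_x\gamma. \tag{2.5}$$

More generally, consider a step of length $\alpha$, namely $(\mu_+,x_+)=((1-\alpha t)\mu,\ x+\alpha\delta)$. Expand $T(\mu_+)$ about $\mu$, with a divided difference as remainder, and use $T(\mu)(x+\delta)=t\mu T'(\mu)x$. This yields the exact identity

$$(1-\alpha t)\,r_+=(1-\alpha)r-\alpha^2t\,f,\qquad f=T'(\mu)\delta-t\mu\,T[\mu,\mu,\mu_+]x_+. \tag{2.6}$$

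We take $\alpha=1$ until Section 4.2.

If (1.2) converges to $(0,v)$, then $\delta_k\to0$ and $t_k\mu_k=\mu_k-\mu_{k+1}\to0$. Consequently

$$r_{k+1}=-\frac{t_k}{1-t_k}f_k,\qquad f_k\to0. \tag{2.7}$$

If in addition $r_k\to0$, then $T_1v\in\operatorname{range}T_0$, because $r=T_0x/\mu+T[0,\mu]x$.

### 2.3. Null sets of starting pairs

**Assumption 2.1.** *The row vector $u^*\operatorname{adj}(T'(\mu))\,T''(\mu)$ does not vanish identically on $U$.*

This holds for almost every $u$ if $\det T'\not\equiv0$ and $T''\not\equiv0$.

**Lemma 2.2.** *Under Assumption 2.1, the preimage of a null set under any number of steps of (1.2) is a null set.*

*Proof.* Let $\Delta=\mu_+-\mu\ne0$. Differentiating $T(\mu)x_++\Delta T'(\mu)x=0$ gives

$$T\,dx_++T'x\,d\mu_+=-\Delta\big(T'(dx+\delta\,d\mu/\Delta)+T''x\,d\mu\big),$$

where $dx$, $dx_+$ and $\delta$ are orthogonal to $u$. The derivative of the step is therefore injective wherever

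$$\det\begin{bmatrix}T'&T''x\\u^*&0\end{bmatrix}=-u^*\operatorname{adj}(T')T''x\ne0.$$

This holomorphic function is not identically zero on the connected set $X$. Outside its zero set, which is null, the step is a local diffeomorphism. ∎

The next lemma is the usual invariant cone argument; see, e.g., [11].

**Lemma 2.3.** *Let $A$ be a square matrix, let $Ae=ze$ with $e\ne0$, and let $0<\theta<|z|$. For sufficiently small $\varepsilon>0$, no sequence satisfies*

$$\|D_0-e\|\le\varepsilon,\qquad \|D_{k+1}-AD_k\|\le\varepsilon\|D_k\|\quad(k\ge0),\qquad D_k=O(\theta^k).$$

*Proof.* Increase $\theta$ slightly so that it is not the modulus of an eigenvalue. Split $D=D^s+D^u$ according to the eigenvalues inside and outside the circle of radius $\theta$. In suitable norms,

$$\|AD^s\|\le\theta_1\|D^s\|,\qquad \|AD^u\|\ge\theta_2\|D^u\|,\qquad \theta_1<\theta<\theta_2.$$

The inequality $\|D_k^s\|\le\|D_k^u\|$ holds for $k=0$. Whenever it holds,

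$$\|D_{k+1}^s\|\le(\theta_1+C\varepsilon)\|D^u_k\|,\qquad \|D_{k+1}^u\|\ge(\theta_2-C\varepsilon)\|D_k^u\|.$$

It therefore persists, and $\theta^{-k}\|D_k^u\|\to\infty$. ∎

We use these lemmas three times in the same way. Lemma 2.3, applied to the difference of two sequences of iterates, shows that a certain Borel set of starting pairs meets each complex line of a fixed direction at most once. By Fubini's theorem this set is null. It consists of pairs whose iterates, in suitable variables, stay in a small open ball about a candidate limit. Countably many such balls cover all the candidates, and a sequence converging to a candidate eventually stays in one of them. Lemma 2.2 then shows that all such sequences start in a null set.

We call this the *covering argument*. It is used in a similar way for nonisolated saddle points of gradient descent in [10].

## 3. Limits of inverse iteration

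In this section, we derive conditions on the limit vector, first for $m=2$ and then for $m\ge3$. We then describe the vectors that satisfy them.

### 3.1. Chains of length at most two

Let $m=2$, so that $\gamma=Z'(\mu)r$. There are only two modes of convergence.

**Lemma 3.1.** *Suppose that (1.2) converges to $(0,v)$. Then either $t_k\to1$, or else $r_k\to0$, $t_k\to1/2$ and $v\in L$.*

*Proof.* By (2.5) and (2.7), $r_{k+1}=-f_k/(1-u^*\gamma_k)$. Choose $c>0$ such that $\|r\|\le c$ implies $|u^*\gamma|\le1/2$ for small $\mu$. If $\|r_k\|\le c$ for some sufficiently large $k$, then $\|r_{k+1}\|\le2\|f_k\|\le c$. By induction $r_k\to0$, so $t_k\to1/2$, and $v\in L$ by (2.3). Otherwise $\|r_k\|>c$ for all large $k$. Then $1-u^*\gamma_k\to0$, that is, $t_k\to1$. ∎

To study the mode $t_k\to1/2$, we use the variables $(\mu,y,\sigma)$ defined by

$$x=y+\mu\sigma,\qquad y\in E_1,\quad\sigma\in W.$$

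For $\mu\neq0$ this change of variables is biholomorphic. The scaled residual

$$r=T[0,\mu]y+T(\mu)\sigma \tag{3.1}$$

is holomorphic also at $\mu=0$. Since $T_0$ is injective on $W$, the restriction $T(\mu)|_W$ has a holomorphic left inverse near $0$. Thus (3.1) determines $\sigma$ holomorphically from $(\mu,y,r)$.

It follows from (2.5) and (2.6) that the step extends holomorphically, in the new variables, to every point with $\mu=0$ and $u^*\gamma\notin\{1,2\}$. It fixes each point of the affine space

$$F=\{\mu=0,\ r=0\}=\{(0,v,\sigma_v):v\in L_1\},\qquad T_0\sigma_v=-T_1v.$$

A sequence that converges to $(0,v)$ with $r_k\to0$ converges to $(0,v,\sigma_v)$ in these variables.

**Lemma 3.2.** *At $(0,v,\sigma_v)$, the nonzero eigenvalues of the derivative of the step, taken modulo the tangent space of $F$, are $1/2$ and the nonzero eigenvalues of $H_v/2$.*

*Proof.* The hyperplane $\mu=0$ is invariant, and $\mu_+=(1-t)\mu$ gives the eigenvalue $1/2$. On this hyperplane, $r=T_1y+T_0\sigma$ is an affine function with zero set $F$ and range $R=T_1E_0+\operatorname{range}T_0$. By (2.5) and (2.6),

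$$r_+=\frac{t^2}{1-t}\,T_1P_yZ_1r.$$

The remaining eigenvalues are thus those of $\frac12T_1P_vZ_1$ on $R$. By (2.1) and (2.2), $Z_1R\subset E$. So this operator is the product of $\frac12P_vZ_1:R\to E_0$ and $T_1:E_0\to R$. The product in the opposite order is $H_v/2$, and it has the same nonzero eigenvalues. ∎

Suppose first that $\operatorname{spr}H_v<2$. Take affine coordinates $(a_\parallel,a_\perp)$ with $F=\{a_\perp=0\}$. Since $F$ is fixed pointwise, Lemma 3.2 gives a norm and a neighborhood of $(0,v,\sigma_v)$ in which

$$\|a_\perp^+\|\le\theta\|a_\perp\|,\qquad\|a_\parallel^+-a_\parallel\|\le C\|a_\perp\|,\qquad\theta<1.$$

On a smaller neighborhood, the iterates converge uniformly to a holomorphic map $\pi$ into $F$, which is the identity on $F$. Both $\pi$ and its restriction to $\mu=0$ are submersions near $F$. Comparing the dimensions of their fibers shows that every fiber of $\pi$ near $v$ contains points with $\mu\ne0$. These are legitimate starting pairs, because $t_k$ stays near $1/2$.

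Suppose next that $\operatorname{spr}H_v>2$. The derivative $A$ of the step then has an eigenvector $e$ with an eigenvalue of modulus greater than one. If two sequences stay in a ball of radius $\varepsilon$ about $(0,v,\sigma_v)$, their difference is bounded and satisfies $D_{k+1}=AD_k+O(\varepsilon\|D_k\|)$. By Lemma 2.3 with $\theta=1$, for small $\varepsilon$ the vector $D_0$ cannot be a nonzero multiple of $e$. Under Assumption 2.1, the covering argument shows that convergence with $t_k\to1/2$ to any such $v$ occurs only from a null set.

It remains to treat the mode $t_k\to1$.

**Lemma 3.3.** *Under Assumption 2.1, the pairs from which (1.2) converges to some $(0,v)$ with $v\in L$ and $t_k\to1$ form a null set.*

*Proof.* Along such a sequence, (2.5) gives $\gamma_k\to v$. Put $a=(x,\gamma)$, $a_*=(v,v)$ and

$$\zeta=\mu a=(\mu x,\ Z'(\mu)T(\mu)x).$$

By (2.6),

$$\zeta_+=\mu h(\mu,a),\qquad h=\big((1-t)x_+,\ -tZ'(\mu_+)f\big).$$

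Here we regard $t=1/(2-u^*\gamma)$, $x_+=t(2x-\gamma)$ and $\delta=x_+-x$ as functions of $a$. Then $h$ is holomorphic near $(0,a_*)$ and vanishes at that point.

Write $h=B(a-a_*)+h_1$, where $B=\partial_ah(0,a_*)$. Since $\mu=u^*(\mu x)$ is a linear function of $\zeta$, the formula $A\zeta=B(\zeta-\mu a_*)$ defines a linear map, and $\zeta_+=A\zeta+\mu h_1$. From

$$h\big(0,v,(1-\xi)v\big)=\Big(\frac{\xi}{1+\xi}v,\ 0\Big)$$

we see that $e=(v,0)$ satisfies $Ae=B(0,-v)=e$.

Consider two sequences with $t_k,\tilde t_k\to1$ that stay within $\varepsilon$ of $(0,a_*)$, and let $D_k=\tilde\zeta_k-\zeta_k$. Omitting the index, we have

$$|\tilde\mu-\mu|+|\tilde\mu|\,\|\tilde a-a\|=O(\|D\|),$$

$$h_1=O(\varepsilon),\qquad\tilde h_1-h_1=O(|\tilde\mu-\mu|+\varepsilon\|\tilde a-a\|).$$

Hence $D_{k+1}=AD_k+O(\varepsilon\|D_k\|)$. Also $D_k=O(2^{-k})$, because both eigenvalue sequences converge superlinearly.

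Suppose that the starting pairs differ by $\xi(1,\sigma_v)$ with $\xi\neq0$. The derivative of $\zeta(\mu,x)$ at $(0,v)$ in the direction $(1,\sigma_v)$ is $(v,\ Z_1(T_1v+T_0\sigma_v))=e$. Thus $D_0/\xi=e+O(\varepsilon)$, which contradicts Lemma 2.3 for small $\varepsilon$. The covering argument completes the proof. ∎

We have proved the following result.

**Theorem 3.4.** *Let the longest Jordan chain of $\lambda$ have length two, and let*

$$S=\{v\in L_1:\ \operatorname{spr}H_v<2\}.$$

(i) *For each $v\in S$ there is an open set of starting pairs, with $(\lambda,v)$ in its closure, on which (1.2) converges and $(\mu_{k+1}-\lambda)/(\mu_k-\lambda)\to1/2$. The limit vector depends holomorphically on the starting pair and takes every value in a neighborhood of $v$ in $L_1$.*

(ii) *Let Assumption 2.1 hold. Outside a null set of starting pairs, if (1.2) converges to $(\lambda,v)$, then one of the following holds:*

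- *$v\in L_1$, $\operatorname{spr}H_v\le2$, and $(\mu_{k+1}-\lambda)/(\mu_k-\lambda)\to1/2$;*
- *$v\notin L$, and $\mu_k\to\lambda$ superlinearly.*

*The second alternative is impossible if all chains have length two.*

When there is only one long chain, we can follow the iteration from near any normalized eigenvector. This decides which chain is selected by (1.2) in that part of Case 3 of [12, Section 4.7].

**Proposition 3.5.** *Let $m=2$, $L=\operatorname{span}\{v\}$ and $u^*v=1$. For almost every $(y,\sigma)\in E_1\times W$, inverse iteration converges to $(\lambda,v)$, with eigenvalue factor $1/2$, from $(\lambda+\xi,\ y+\xi\sigma)$ for all sufficiently small $\xi\ne0$.*

*Proof.* Here $H_v=I$ by (2.2), so $F$ is a single attracting point. We compute the extended iteration on $\mu=0$.

Write $y=v+d$ with $d\in E_0$. By (2.1) and (2.2), $\gamma-y\in L$. Hence $d_+=td$ by (2.5), and then $r_+=T_1d_+$ by (2.6). For $k\ge1$, the number $\eta_k=u^*\gamma_k$ therefore equals $u^*Kd_k$, and

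$$\eta_{k+1}=\frac{\eta_k}{2-\eta_k}.$$

Unless $\eta_1=0$, the quantity $1/\eta_k-1$ doubles at each step. Suppose that

$$\eta_0\notin\{1,2\},\qquad \eta_1\notin\{1\}\cup\{(1-2^{-j})^{-1}:j\ge1\}.$$

Then all steps are defined, $\eta_k\to0$, $t_k\to1/2$ and $d_k\to0$. So the iterates tend to $F$.

The functions $\eta_0$ and $\eta_1$ are rational in $(y,\sigma)$ and vanish at $F$. The excluded values therefore define a null set. For any other $(y,\sigma)$, finitely many steps lead into the attracting neighborhood of $F$. By continuity, the same is true for small $\mu_0\neq0$. ∎

### 3.2. Longer chains

For $m\ge3$, the factor $\mu^{2-m}$ in $\gamma$ makes every nonzero eigenvalue of $H_v$ a source of instability.

**Theorem 3.6.** *Let $m\ge3$, and let Assumption 2.1 hold. Outside a null set of starting pairs, if (1.2) converges to $(\lambda,v)$ and $(\mu_{k+1}-\lambda)/(\mu_k-\lambda)$ has a finite limit other than $0$ or $1$, then $H_v$ is nilpotent.*

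*Proof.* We have $t_k\to t_*\notin\{0,1\}$. By (2.5), $a_k=(x_k,\gamma_k)$ tends to

$$a_*=\big(v,\ (m-1/t_*)v\big).$$

By (2.7), $r_k\to0$, so $T_1v\in\operatorname{range}T_0$.

Suppose that $H_vd=zd$ with $z\ne0$ and $d\ne0$. Then $Kd\ne0$, and $d\in L+\operatorname{span}\{v\}$ by (2.2). Thus $T_1d=T_0\sigma$ for some $\sigma\in W$, and $Z_1T_0\sigma=Kd$.

By (2.6),

$$\mu^{m-2}\gamma_+=h(\mu,a):=-t(1-t)^{1-m}Z'(\mu_+)f, \tag{3.2}$$

where $f$ is evaluated with $\delta=-tP_x\gamma$. The function $h$ is holomorphic near $(0,a_*)$. Since $\delta=0$ at that point,

$$\partial_\gamma h(0,a_*)=c\,Z_1T_1P_v,\qquad c=t_*^2(1-t_*)^{1-m}\ne0.$$

On $\mathbb C\times\mathbb C^n\times\mathbb C^n$, define $A(\ell,a)=(0,\,0,\,\partial_ah(0,a_*)a)$. Then $e=(0,0,Kd)$ satisfies $Ae=cz\,e$.

Suppose that the sequences starting from $(\mu_0,x_0)$ and $(\mu_0,x_0+\xi\sigma)$, with $\xi\ne0$, both stay within $\varepsilon$ of $(0,a_*)$. Write $\tilde\mu_k=\mu_k\exp\ell_k$, where

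$$\ell_0=0,\qquad\ell_{k+1}=\ell_k+\operatorname{Log}\frac{1-\tilde t_k}{1-t_k},$$

and put $Y_k=(\ell_k,\ \tilde a_k-a_k)$. Then $Y_k=O(k+1)$ and

$$Y_0=\xi\mu_0^{1-m}\big(e+O(\varepsilon)\big).$$

For $j\ge1$ we have $|\tilde\mu_k^j-\mu_k^j|\le j\varepsilon^j|\ell_k|$. Subtracting the two instances of (3.2) therefore gives

$$\mu_k^{m-2}(\tilde\gamma_{k+1}-\gamma_{k+1})=\partial_ah(0,a_*)(\tilde a_k-a_k)+O(\varepsilon\|Y_k\|).$$

The first two blocks of $Y_{k+1}$ are $O(\|Y_k\|)$. Hence

$$\mu_k^{m-2}Y_{k+1}=AY_k+O(\varepsilon\|Y_k\|).$$

The sequence $D_k=\xi^{-1}\mu_0^{m-1}(\mu_0\cdots\mu_{k-1})^{m-2}Y_k$ is $O((k+1)\varepsilon^k)$. For small $\varepsilon$, it contradicts Lemma 2.3 with $\theta=|cz|/2$. The covering argument, applied to all such $a_*$, proves the theorem. ∎

### 3.3. Structure of the admissible sets

Choosing $v$ so that $H_v$ has a prescribed spectrum is a pole placement problem, and the following computation is the standard one from control theory [8].

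Let $V=L$ if $m=2$, and $V=E$ if $m\ge3$. If $m=2$ and $v\in L_1$, then $H_v-I=P_v(K-I)$ maps $E_0$ into $L_0$. Restricting $H_v$ to $V_0$ therefore discards only eigenvalues equal to $1$, which do not affect Theorem 3.4.

For $v\in V_1$, the operator $P_vK$ maps $V$ into $V_0$. The determinant formula for a rank-one update gives

$$z\det(zI-H_v|_{V_0})=\det(zI-K|_V)\,\big(1+u^*K(zI-K)^{-1}v\big).$$

Since $u^*v=1$, the last factor equals $z\,u^*(zI-K)^{-1}v$.

Let

$$N=\{w\in V:\ u^*K^iw=0\text{ for all }i\ge0\},\qquad j=\dim V/N.$$

The case $N=\{0\}$ is called *observable*. It holds for almost every $u$ if $K|_V$ has distinct eigenvalues. Both $K$ and $u^*$ pass to the quotient $V/N$. Marking induced objects by bars, we obtain

$$\det(zI-H_v|_{V_0})=\det(zI-K|_N)\,q_v(z),\qquad q_v(z)=\bar u^*\operatorname{adj}(zI-\bar K)\,\bar v.$$

The linear map $\bar v\mapsto q_v$ is injective, by the definition of $N$ and the expansion of the resolvent at infinity. It is thus a bijection from $V/N$ onto the polynomials of degree less than $j$. The coefficient of $z^{j-1}$ is $u^*v$, so $V_1/N$ corresponds to the monic polynomials of degree $j-1$.

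The monic polynomials of degree $j-1$ with all zeros in the open unit disc form the *symmetrized polydisc* $\mathbb G_{j-1}$; see [2]. Rescaling $z$ by two, we arrive at the following description.

**Proposition 3.7.**

(i) *Let $m=2$. The set $S$ is empty if $K|_N$ has an eigenvalue of modulus at least two. Otherwise it is affinely equivalent to $\mathbb G_{j-1}\times N$. In the observable case, $S$ is a nonempty bounded domain in $L_1$, and its closure is $\{v\in L_1:\operatorname{spr}H_v\le2\}$.*

(ii) *Let $m\ge3$. In the observable case, $H_v$ is nilpotent for exactly one $v\in E_1$.*

### 3.4. Examples for inverse iteration

Every square matrix $M$ occurs as the operator $K$. Indeed, let

$$T(\mu)=\begin{bmatrix}\mu^mI-\mu^2M&\mu M\\-\mu I&I\end{bmatrix}=\begin{bmatrix}I&\mu M\\0&I\end{bmatrix}\begin{bmatrix}\mu^mI&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-\mu I&I\end{bmatrix}. \tag{3.3}$$

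The only finite eigenvalue is $0$, all its chains have length $m$, and $E=L$ is the first block. Since $Z_0=\operatorname{diag}(I,0)$, we have $K=M$. If $M$ is invertible, the only possibly nonzero block of $(T')^{-1}T''$ is the lower left one,

$$M^{-1}\big(m(m-1)\mu^{m-2}I-2M\big).$$

Thus Assumption 2.1 holds in both examples below, where $n=4$ and $u=(1,1,1,1)^T$.

*Example 1.* Let $M=\operatorname{diag}(3,5)$. The normalized eigenvectors are $v=(\xi,1-\xi,0,0)^T$, and $H_v=3+2\xi$. For $m=2$, the set $S$ is the disc $|\xi+3/2|<1$. In particular, the eigenvectors near $(1,0,0,0)^T$ or $(0,1,0,0)^T$ are reached only from a null set, however accurate the initial approximation. For $m\ge3$, Theorem 3.6 leaves only $\xi=-3/2$.

*Example 2.* Let $m=2$ and $M=3I$, so that

$$T(\mu)=\begin{bmatrix}-2\mu^2I&3\mu I\\-\mu I&I\end{bmatrix}.$$

Now $H_v=3$ for every $v\in E_1$. Any limit of (1.2) is an eigenpair, because $T(\mu_k)x_{k+1}=(\mu_k-\mu_{k+1})T'(\mu_k)x_k$. By Theorem 3.4, inverse iteration converges only from a null subset of $X$. By Lemma 2.2, termination with $\mu_k=0$ also occurs only from a null set.

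## 4. Rayleigh functional iteration and accelerated inverse iteration

In this section, all chains have length two, so that $m=2$ and $E=L$. Assumption 2.1 is not needed.

### 4.1. Rayleigh functional iteration

The failure in Example 2 might be attributed to the fixed normalization vector. We show that it persists for RFI, which uses no such vector.

In RFI, $x_{k+1}$ is a multiple of $T(\mu_k)^{-1}T'(\mu_k)x_k$, and $\mu_{k+1}$ is the zero nearest to $\lambda$ of

$$\rho\mapsto\big(T'(\mu_k)x_{k+1}\big)^*\,T(\rho)\,x_{k+1}. \tag{4.1}$$

This choice of test vector is suggested in [12, (4.20)].

We assume that $\dim E\ge2$ and $K=\kappa I$ with $\kappa\ne0$. A scalar $K$ arises, for instance, when $T$ is a direct sum of copies of a problem with one chain. Since $K=Z_1T_1|_E$, the matrix $T_1$ is injective on $E$. Thus $\langle a,b\rangle=(T_1b)^*T_1a$ is an inner product on $E$. We write $|a|=\|T_1a\|$.

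Consider one step from a pair with $x$ and $r$ bounded. By (2.4), we may take $x_+=\hat x/|\hat x|$, where $\hat x=2x-\gamma$. Since $T(\mu)x=\mu r$ and $T(\mu)\hat x=\mu T'(\mu)x$, both $x$ and $\hat x$ lie within $O(\mu)$ of $E$.

Suppose that $|\hat x|$ is bounded away from zero. With $\hat x$ in place of $x_{k+1}$, the function (4.1) has value $\mu\langle x,\hat x\rangle+O(\mu^2)$ and derivative $|\hat x|^2+O(\mu)$ at $\rho=\mu$. For small $\mu$ it therefore has exactly one zero in a fixed disc about $0$, namely

$$\mu_+=(1-t)\mu,\qquad t=\frac{\langle x,\hat x\rangle}{|\hat x|^2}+O(\mu).$$

If $1-t$ is also bounded away from zero, expansion of $T(\mu_+)\hat x$ gives

$$r_+=-T_1\tau_++O(\mu),\qquad\tau_+=\frac{t\hat x-x}{(1-t)|\hat x|}. \tag{4.2}$$

Here $\operatorname{dist}(\tau_+,E)$ and $\langle\tau_+,x_+\rangle$ are $O(\mu)$. All constants depend only on the bounds just assumed.

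We start from $x_0=y+\mu_0\sigma$, with $0\neq y\in E$ and $\sigma\in\mathbb C^n$. As $\mu_0\to0$,

$$\hat x_0\to\hat y=(2-\kappa)y-Z_1T_0\sigma.$$

The matrix $Z_1T_0$ maps $\mathbb C^n$ onto $E$, by (2.1) and because $T_1E\subset\operatorname{range}T_0$ and $\kappa\ne0$. So for almost every $\sigma$, the vector $\hat y$ is not a multiple of $y$, and $\langle y,\hat y\rangle\ne|\hat y|^2$. For such $\sigma$, (4.2) applies to the first step, and $\tau_1$ has a nonzero limit in $E$ as $\mu_0\to0$.

For $k\ge1$, put $b_k=|\kappa|\,|\tau_k|$. By (4.2), $\hat x_k=2x_k+\kappa\tau_k+O(\mu_{k-1})$. Up to errors of the same order,

$$|\hat x_k|^2=4+b_k^2,\qquad t_k=\frac2{4+b_k^2},\qquad|t_k\hat x_k-x_k|=\frac{b_k}{\sqrt{4+b_k^2}}.$$

Consequently

$$b_{k+1}=\frac{|\kappa|\,b_k}{2+b_k^2}+O(\mu_{k-1}),\qquad\frac{\mu_{k+1}}{\mu_k}=\frac{2+b_k^2}{4+b_k^2}+O(\mu_{k-1}). \tag{4.3}$$

For small $\mu_0$, induction gives $b_k\le\max\{b_1,|\kappa|\}$, $|\hat x_k|\ge1$ and $1/3\le|\mu_{k+1}/\mu_k|\le\theta<1$ for all $k\ge1$. Thus the assumed bounds persist, and the errors in (4.3) are $O(|\mu_0|\theta^k)$.

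Let $\phi(b)=|\kappa|b/(2+b^2)$. If $|\kappa|\le2$, then $\phi(b)<b$ for $b>0$. The number $B=\limsup b_k$ satisfies $B\le\max_{[0,B]}\phi$, so $B=0$.

If $|\kappa|>2$, then $\phi$ fixes $b_*=\sqrt{|\kappa|-2}$, and

$$\frac{d\log\phi}{d\log b}=\frac{2-b^2}{2+b^2}\in(-1,1).$$

In the variable $\log b$, the map is a strict contraction on every compact interval centered at $\log b_*$. Choose such an interval containing $\log b_1$ for all small $\mu_0$. It remains invariant under the errors in (4.3), and $b_k\to b_*$. This proves the following theorem.

**Theorem 4.1.** *Let $\lambda$ have at least two Jordan chains, all of length two, and let $K=\kappa I$ with $\kappa\ne0$. For every nonzero $y\in E$, almost every $\sigma\in\mathbb C^n$, and all sufficiently small $\xi\ne0$, RFI with (4.1), started from $(\lambda+\xi,\ y+\xi\sigma)$, satisfies*

$$\frac{\mu_{k+1}-\lambda}{\mu_k-\lambda}\to\max\Big\{\frac12,\ \frac{|\kappa|}{|\kappa|+2}\Big\}.$$

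*If $|\kappa|>2$, the directions of the $x_k$ approach the eigenspace but do not converge, and*

$$\cos\angle\big(T'(\lambda)x_k,\ T'(\lambda)x_{k+1}\big)\to\frac2{\sqrt{|\kappa|+2}}.$$

### 4.2. Accelerated inverse iteration

For $m=2$, the accelerated method [12, (4.11)] takes a Newton step from $(\mu_k,x_k)$ to a half-step iterate $(\nu_k,w_k)$. It then takes a step of length $\alpha=2$ from $(\nu_k,w_k)$ to $(\mu_{k+1},x_{k+1})$.

Assume that $\dim E=2$ and that we are in the observable case. Then $E_0$ is spanned by a vector $d$ with $u^*Kd=1$. The normalized eigenvectors are

$$v(g)=Kd-gd,\qquad g\in\mathbb C,$$

and $H_{v(g)}=g$. We say that a pair $(\mu,x)$ has *coordinates $(g,s)$ with accuracy $\eta$* if

$$|\mu|\le\eta,\qquad\|x-v(g)\|\le\eta,\qquad\|r+sT_1d\|\le\eta.$$

We consider only $(g,s)$ near $(1,0)$ and small $\eta$. Then $\gamma=-sKd+O(\eta)$, and (2.5) gives

$$t=\frac1{2+s}+O(\eta),\qquad\delta=\frac{gs}{2+s}\,d+O(\eta). \tag{4.4}$$

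We also use the variable $\omega=1+s-g$. The analysis has four steps.

*Step 1: the Newton step.* By (2.6) and (4.4), $\mu_+/\mu=(1+s)/(2+s)+O(\eta)$, and the new coordinates are

$$g_+=\frac{2g}{2+s}+O(\eta),\qquad s_+=\frac{gs}{(1+s)(2+s)}+O(\eta).$$

Equivalently,

$$\omega_+=\frac\omega{1+s}+O(\eta),\qquad s_+=\frac{(1-\omega_+)s}{2+s}+O(\eta). \tag{4.5}$$

These coordinates can be chosen with accuracy $C|\mu_+|$, where $C$ does not depend on $\eta$. Indeed, $r$ and $r_+$ are bounded, so $x$ and $x_+$ lie within $O(\mu)$ of $E_1$. Then $\delta$ lies within $O(\mu)$ of $\operatorname{span}\{d\}$. By (2.6), $r_+$ lies within $O(\mu)$ of $\operatorname{span}\{T_1d\}$. Finally, $T_1d\ne0$, and $\mu_+/\mu$ is near $1/2$.

*Step 2: the doubled step.* Let $(\nu,w)$ have coordinates $(g,s)$ with accuracy $C|\nu|$, where $|\nu/s|$ is small. For $\alpha=2$, (2.6) and (4.4) give

$$1-2t=\frac s{2+s}+O(\nu),\qquad(1-2t)r_+=\Big(s-\frac{4gs}{(2+s)^2}\Big)T_1d+O(\nu).$$

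The new pair therefore has coordinates

$$g'=g\,\frac{2-s}{2+s},\qquad s'=\frac{4g}{2+s}-(2+s)=-\frac{4\omega+s^2}{2+s} \tag{4.6}$$

with accuracy $O(|\nu/s|)$. Note that $1+s'-g'=-\omega$. By Step 1, the next half-step iterate has coordinates, with accuracy $C|\nu_+|$, that satisfy

$$\omega_+=-\frac{\omega}{1+s'}+O(\nu/s),\qquad s_+=\frac{(1-\omega_+)s'}{2+s'}+O(\nu/s). \tag{4.7}$$

*Step 3: an invariant region.* Put $\beta=1/\omega-1$. We claim that, for a suitable $C_1$ and small $\varepsilon>0$, the conditions

$$\operatorname{Re}\beta^2>(1+1/\varepsilon)^2,\qquad|s-\omega|<C_1|\omega|^2,\qquad0<|\nu|<|\omega|^6 \tag{4.8}$$

pass from one half-step iterate to the next.

The first condition implies $|\omega|<\varepsilon$. If $C_1\varepsilon\le1/2$, then $|\omega|/2\le|s|\le2|\omega|$, so $\nu/s=O(\omega^5)$. By (4.6) and (4.7),

$$s'=-2\omega+O(\omega^2),\qquad \omega_+=-\omega+O(\omega^2),\qquad s_+=-\omega+O(\omega^2),$$

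with constants independent of $C_1$. Fix $C_1$ large enough that the second condition is preserved, and then decrease $\varepsilon$. The third condition is preserved because

$$\frac{\nu_+}{\nu}=\frac\omega4\big(1+O(\omega)\big).$$

Using $s=\omega+O(\omega^2)$ in (4.6), we get $s'=-2\omega+\omega^2/2+O(\omega^3)$. Then (4.7) gives $\beta_+=-\beta-\omega/2+O(\omega^2)$. Since $\beta\omega=1-\omega$,

$$\beta_+^2=\beta^2+1+O(\omega). \tag{4.9}$$

Thus $\operatorname{Re}\beta^2$ increases by at least $1/2$, and the claim follows.

Along a sequence satisfying (4.8), we have $\omega_k\to0$. By (4.9), $\beta_k^2/k\to1$, so $|\omega_k|\sim k^{-1/2}$. Steps 1 and 2 now give

$$\frac{\nu_k}{\mu_k}\to\frac12,\qquad\frac{\mu_{k+1}}{\nu_k}\sim\frac{\omega_k}2,\qquad x_{k+1}=v(1)+\omega_kd+O(\omega_k^2).$$

The last relation uses $g'-1=s'+\omega$.

*Step 4: starting pairs.* For small $c>0$, let $s=2c/(1-2c)$ and $g=(1-c)(1+s)$. Without its error terms, (4.5) then gives $\omega_+=s_+=c$. Since $E=L$, there is $\sigma\in W$ with

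$$T_1v(g)+T_0\sigma=-sT_1d.$$

In the variables of Section 3.1, all pairs sufficiently near $(0,v(g),\sigma)$ have coordinates $(g,s)$ with arbitrarily small accuracy. If $\mu_0\ne0$, their first half-step iterates satisfy (4.8). These pairs form an open set, and $g\to1$ as $c\to0$. Taking the union over $c$ proves the following theorem.

**Theorem 4.2.** *Let $\lambda$ have exactly two Jordan chains, both of length two, and suppose that some $d\in E_0$ satisfies $u^*Kd=1$. Put $v_*=(K-I)d$. There is an open set of starting pairs, with $(\lambda,v_*)$ in its closure, from which accelerated inverse iteration converges to $(\lambda,v_*)$ with*

$$\frac{|\mu_{k+1}-\lambda|}{|\mu_k-\lambda|}\sim\frac1{4\sqrt k},\qquad\|x_k-v_*\|\sim\frac{\|d\|}{\sqrt k}.$$

*Remark.* The hypothesis on $d$ holds for almost every $u$ unless $K$ is scalar. The eigenvalue iterates converge superlinearly, but with no order greater than one, and the constant $1/4$ does not depend on $T$ or $u$. The theorem does not conflict with [12, Theorem 4.9], which concerns a single chain. It shows that the heuristic extension in Case 1 of [12, Section 4.7], derived there for chains of different lengths, fails for chains of equal length.

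### 4.3. Examples for RFI and the accelerated algorithm

In Example 2, Theorem 4.1 gives the eigenvalue factor $3/5$. The angle between consecutive vectors $T'(0)x_k$ tends to $\arctan(1/2)$. Taking $M=\kappa I$ in (3.3) with large $|\kappa|$ brings the factor arbitrarily close to one, although no chain is longer than two.

In Example 1 with $m=2$, we have $d=(-1/2,\,1/2,\,0,\,0)^T$. The limits of inverse iteration include the whole disc $|\xi+3/2|<1$. By contrast, all the accelerated sequences of Theorem 4.2 converge to $(-1,2,0,0)^T$, with eigenvector error asymptotic to $(2k)^{-1/2}$.

## 5. Conclusion

At a defective eigenvalue with several longest Jordan chains, the second derivative of $T$ affects which eigenvectors Newton's method can compute. Under nondegeneracy and observability, and up to a null set of starting pairs, the limits for chains of length two lie in the closure of an affine copy of the symmetrized polydisc, and every interior point is attained. For longer chains, only one candidate remains for convergence with a linear factor. For chains of length two, the same operator gives the exact factor of RFI when it is a nonzero scalar, and it limits the accelerated method in the observable two-chain case.

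We have not decided what happens on the boundary $\operatorname{spr}H_v=2$, when superlinear convergence to a short chain occurs from a set of positive measure, or whether the remaining candidate for $m\ge3$ attracts.
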